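# Determinate DMN: Polynomial Data Complexity for Decisions over Two-Variable Ontologies with Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision knowledge base (DKB) couples a decision model written in the DMN standard with an ontology. Deciding whether it entails an output is coNP-hard in the size of the data, and the usual remedy is to weaken the ontology language. We show that tractable execution also follows from a property that a deployed decision should have anyway. Call a DKB *determinate* if no finite database is compatible with two different outputs for the object being decided on. We prove that every fixed determinate DKB written in two-variable logic with counting, with unary conditions on data values, can be executed in polynomial time. This covers the description logic ALCHOIQ with datatypes, and it holds even when checking consistency of the data is NP-hard. The core is an interpolation theorem: two disjoint classes of finite structures, each definable in this logic with auxiliary predicates, can be separated in polynomial time. The algorithm combines linear programming with linear equations over the integers. For ALCHIQ, linear programming alone suffices. With one nominal, a determinate decision may lie outside fixed-point logic with counting, and with three variables the theorem would imply P = NP ∩ coNP.

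## 1 Introduction

The Decision Model and Notation (DMN) describes business decisions by tables of rules, wired together into decision requirements graphs (OMG 2016). A process hands some data to such a graph and is routed according to the answer. Often these data are not the inputs that the tables mention, and domain knowledge has to close the gap.

Calvanese et al. (2018) formalized this situation with *decision knowledge bases* (DKBs), and gave ExpTime verification procedures for ontologies in the description logic $\mathsf{ALCH}(\mathfrak D)$. Their work raises two concerns about deployment. The first, which they call *output determinability*, is whether the process supplies enough information to reach a decision. The second is the cost of reasoning as the data grow. Entailment of an output is coNP-hard in the size of the data, since instance checking is (Schaerf 1993). They propose to look for lightweight ontology languages with low data complexity.

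We show that a positive answer to the first concern, suitably formalized, already gives tractable execution, even for much richer ontologies. Call a DKB *determinate* if, for every finite database, all models compatible with it agree on the output.

For logics with the finite model property, the link is classical: Craig interpolation turns determinacy into a first-order query. This argument breaks down in the presence of inverse roles and number restrictions, both part of OWL 2. A decision can then be determinate only because the database is finite, and no first-order query need compute it. Guessing a model places such a decision in the promise version of NP ∩ coNP. To our knowledge, no better bound was known.

Our main result is the following.

> Every fixed determinate DKB in two-variable logic with counting ($\mathsf C^2$), with unary conditions on data values, can be executed in time polynomial in the size of the data.

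It follows from a theorem about $\mathsf C^2$ itself. With auxiliary predicates, this logic defines NP-complete classes of finite structures, such as the 3-colorable graphs. We prove that any two *disjoint* classes so defined are separated by a polynomial-time algorithm. The table gives the resulting picture, where FPC is fixed-point logic with counting.

| Language of the DKB | Executing a fixed determinate DKB |
|---|---|
| Two variables without counting, e.g. $\mathsf{ALCH}(\mathfrak D)$ | A first-order query, by the classical argument |
| $\mathsf{ALCHIQ}(\mathfrak D)$ | One linear program per outcome; in FPC; not always in AC$^0$ |
| $\mathsf C^2(\mathfrak D)$, including $\mathsf{ALCHOIQ}(\mathfrak D)$ | Polynomial time; not always in FPC |
| Three variables | Can be as hard as separating any two disjoint NP languages |

The algorithm never builds a model. It only checks a relaxation of the statement that an output is possible. If a wrong output passed the check, we could combine the relaxed solution with a true model of the right output. From the two we construct a *different* database on which both outputs are really possible, contradicting determinacy.

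Section 2 presents a case study, and Section 3 fixes the logics. Section 4 defines determinacy and encodes DKBs as local constraints. Section 5 gives the algorithm, its correctness proof and its limits. Section 6 discusses related work, and Section 7 concludes.

## 2 Case Study

We stay in the maritime domain of Calvanese et al. (2018), but consider a decision about a whole queue of ships.

### 2.1 Domain Description

**Business process.** A port records the waiting ships (concept $\mathit{Ship}$), the berths that each ship fits (role $\mathit{fits}$), and the wind speed. It does not record an allocation plan.

**Decision logic.** One unique-hit table selects the operating mode.

| Load | Wind | Mode |
|---|---|---|
| low | $\le 30$ | admit |
| high | $\le 30$ | queue |
| – | $>30$ | close |

**Background knowledge.** The load is not recorded. Write $\mathit{Low}$ and $\mathit{High}$ for the concepts stating its two values. The concept $\mathit{Port}$ has exactly one instance, the inverses of $\mathit{gets}$ and $\mathit{heldFor}$ are functional, and

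$$
\begin{aligned}
&\mathit{Port}\sqsubseteq \mathit{Low}\sqcup \mathit{High}, \qquad \mathit{Ship}\sqsubseteq\exists \mathit{at}.\mathit{Port},\\
&\mathit{Ship}\sqcap\exists \mathit{at}.\mathit{Low}\sqsubseteq\exists \mathit{gets}.\top, \qquad \mathit{gets}\sqsubseteq \mathit{fits},\\
&\mathit{High}\sqsubseteq\exists \mathit{at}^-.(\mathit{Tight}\sqcap\neg\exists \mathit{heldFor}^-.\top),\\
&\mathit{Tight}\sqsubseteq \mathit{Ship}\sqcap\forall \mathit{fits}.\exists \mathit{heldFor}.\mathit{Tight}.
\end{aligned}
$$

Under low load, every ship gets its own berth. Under high load, there is a group of ships whose fitting berths are held for distinct members of the group, with a member left over.

### 2.2 Challenges

By Hall's marriage theorem, each finite database is compatible with exactly one load. The recorded data therefore determine the mode.

Finiteness is essential. Take ships $s_0,s_1,\dots$, where $s_i$ fits only berth $b_i$. Each ship can get its berth, but each $b_i$ can also be held for $s_{i+1}$. Both loads are then possible, so interpolation over arbitrary structures does not apply.

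In this example we can recognize the decision as bipartite matching and use a known algorithm. In general we know only that two outputs never coexist, with no insight into why. The challenge is to obtain an algorithm from that fact alone.

## 3 Ontologies and Decisions

### 3.1 Counting Logic with Datatypes

**Syntax.** The logic $\mathsf C^2$ is first-order logic with equality, unary and binary predicates, two variables, and quantifiers $\exists^{\ge k}$. Structures are nonempty.

A *feature* is a partial function from objects to the values of a string or numerical datatype. A *value atom* $\exists F.E(x)$ says that feature $F$ has a value at $x$ and that this value lies in $E$. Here $E$ is a Boolean combination of comparisons with constants.

A $\mathsf C^2(\mathfrak D)$ *TBox* is a finite set of $\mathsf C^2$ sentences about objects, which may use value atoms, together with feature axioms $F_1\sqsubseteq F_2$ and $F_1\sqsubseteq\neg F_2$. We treat a nominal as a concept with exactly one instance. The language thus contains $\mathsf{ALCHOIQ}(\mathfrak D)$, the extension of $\mathsf{ALCH}(\mathfrak D)$ by nominals, inverse roles and qualified number restrictions.

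A sentence is *guarded* if it is a conjunction of sentences $\forall x\,\chi(x)$ in which every quantifier of $\chi$ has, up to exchanging the variables, the form $\exists^{\ge k}y\,(G\wedge\cdots)$ for an atom $G$ of the form $R(x,y)$ or $R(y,x)$. The standard translation of $\mathsf{ALCHIQ}$ is guarded.

**Cardinalities.** A subset of $\mathbb N^k$ is *semilinear* if it is a finite union of sets $b+\mathbb Np_1+\dots+\mathbb Np_l$. We use the following consequence of Benedikt et al. (2020, Lemma 6). Its version for finite models is due to Kopczyński and Tan (2015).

**Fact 1.** Let $\chi$ be a $\mathsf C^2$ sentence and $P_1,\dots,P_k$ unary predicates. Let $I$ range over the finite and infinite models of $\chi$ in which all $P_i^I$ are finite. Then the tuples $(|P_1^I|,\dots,|P_k^I|)$ form a semilinear set, which can be computed.

### 3.2 Decision Knowledge Bases

An intensional DKB $\langle\Sigma,T,\mathfrak G,C\rangle$ consists of a signature, a TBox, a decision requirements graph with tables in the S-FEEL language, and a bridge concept. Calvanese et al. (2018, Theorem 2) encode $\mathfrak G$ by finitely many $\mathsf{ALCH}(\mathfrak D)$ axioms, in which table attributes are features. A *model* of the DKB is a finite or infinite model of $T$ and these axioms.

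We need one further property of their encoding: every output attribute is confined to a finite range. The *outcome* of an object in a model lists, for each output attribute of each output table, its value or the fact that it has none. There are finitely many outcomes $v$, and each is described by a Boolean combination $\mathit{out}_v(x)$ of value atoms.

## 4 Determinate Decision Models

### 4.1 Cases and Completions

From now on, a DKB comes with a set $\Gamma\subseteq\Sigma$ of *recorded* predicates and a *template* $\theta(x)$, describing the objects to which it is applied. We say that a DKB is in a logic if its TBox and its template are.

A *case* $(D,o)$ is a finite database $D$ over $\Gamma$ with a distinguished object $o$. A *completion* of the case is a model $I$ of the DKB such that:

- the domain of $I$ contains the objects of $D$;
- $P^I=P^D$ for every $P\in\Gamma$;
- $I\models\theta(o)$.

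The *outcome of a completion* is the outcome of $o$ in it. A completion may contain infinitely many unrecorded objects.

Ordinary open-world ABoxes are a special case. To store incomplete information about $P$, record a fresh predicate $P'$ and add $P'\sqsubseteq P$ to the TBox.

### 4.2 Reasoning Tasks

**Determinacy.** This task belongs to design time.

- *Input:* a DKB.
- *Question:* for every case, do all its completions have the same outcome?

**Execution.** This task belongs to run time. A determinate DKB is fixed.

- *Input:* a case $(D,o)$.
- *Task:* return an outcome that every completion of the case has.

A case without completions entails every outcome, so any answer is then correct.

Output determinability, as formalized by Calvanese et al. (2018), asks that each model contain *some* output. Determinacy asks that the models *agree*.

**Example 1.** In Section 2, let the template say that $x$ is the port and has a wind speed. The DKB is determinate. If we delete all axioms about berths, every model still assigns a mode, so output determinability holds. Determinacy fails, because either load is possible.

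**Example 2.** Add to the DKB of Section 2 a fresh recorded role, and axioms that properly color its edges' endpoints with three unrecorded concepts. The DKB remains determinate, but deciding whether a case has a completion is now NP-hard. Efficient execution therefore cannot rely on constructing a completion, unless P = NP.

### 4.3 Encoding DKBs

We remove, in turn, data values, nested quantifiers and unrecorded objects.

**Encoding of values.** Let $\hat\Gamma$ be a finite set of unary and binary predicates, and $\mathit{Rec}$ a further unary predicate. For a $\mathsf C^2$ sentence $\varphi$, let $\mathrm{DB}(\varphi)$ be the class of finite $\hat\Gamma$-structures $D$ for which some $I\models\varphi$ has $\mathit{Rec}^I=\operatorname{dom}D$ and $P^I=P^D$ for all $P\in\hat\Gamma$.

**Lemma 1.** *From a $\mathsf C^2(\mathfrak D)$ DKB one can compute a signature $\hat\Gamma$, a quantifier-free translation of cases $(D,o)$ into $\hat\Gamma$-structures $\hat D$, and a $\mathsf C^2$ sentence $\varphi_v$ for each outcome $v$, such that:*

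1. *$(D,o)$ has a completion with outcome $v$ iff $\hat D\in\mathrm{DB}(\varphi_v)$;*
2. *the DKB is determinate iff the classes $\mathrm{DB}(\varphi_v)$ are pairwise disjoint.*

*For an $\mathsf{ALCHIQ}(\mathfrak D)$ DKB, the sentences are guarded.*

*Proof.* A *valuation* gives the feature values of one object. It is *admissible* if it satisfies the feature axioms. Its *trace* is the set of value atoms of the DKB and of the formulas $\mathit{out}_v$ that it satisfies. Its *record* is its restriction to $\Gamma$.

Consider the finitely many sets of values given by the datatypes and by these atoms. The *kind* of a record says which features are defined, which of their values are equal, and which of these sets contain each value.

Two records of the same kind differ by a permutation of values that preserves all these sets. Such a permutation preserves admissibility and traces. Hence the set $\mathrm{Tr}(\kappa)$ of traces of admissible valuations with a given record depends only on its kind $\kappa$. The possible kinds and the sets $\mathrm{Tr}(\kappa)$ are computable, since only equalities and comparisons with constants are involved.

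Let $\hat\Gamma$ contain the recorded concepts and roles, a unary predicate for each possible kind, and a unary predicate $\mathit{Cur}$. In $\hat D$, records are replaced by kinds and $\mathit{Cur}=\{o\}$. Regard the value atoms as fresh unary predicates. Then $\varphi_v$ consists of the axioms of the DKB other than the feature axioms, and the following statements:

- Each object in $\mathit{Rec}$ has exactly one kind $\kappa$, and its trace is in $\mathrm{Tr}(\kappa)$.
- Each other object has a trace allowed for the empty record.
- Each object in $\mathit{Cur}$ satisfies $\theta\wedge\mathit{out}_v$.
- $\forall x\exists y\,(R(x,y)\wedge \mathit{Cur}(y))$, with $R$ fresh. This says that $\mathit{Cur}$ is nonempty.

A completion with outcome $v$ yields a model of $\varphi_v$. Conversely, take a structure in $\mathrm{DB}(\varphi_v)$, any records of the indicated kinds, and any $o\in\mathit{Cur}$. In a witnessing model, replace each trace by an admissible valuation with that trace and the required record. This gives a completion with outcome $v$. Both claims follow, and all the added statements are guarded when $\theta$ is an $\mathsf{ALCHIQ}(\mathfrak D)$ concept. ∎

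**Encoding of axioms.** A *1-type* is the complete atomic description of an element. A *2-type* is that of an ordered pair of distinct elements, and includes their 1-types. We write $e^{-1}$ for the reversal of a 2-type $e$. A 2-type is *empty* if no positive atom links its two elements.

A *local specification* $\mathcal S$, over a finite signature containing $\hat\Gamma$, consists of:

- a set of *admitted* 2-types, closed under reversal;
- a subset of these, the *counted* 2-types;
- a finite set of *legal stars*, where a star is a 1-type with a finite multiset of counted 2-types.

The star of an element $a$ consists of its 1-type and the multiset of counted types of the pairs $(a,b)$. A structure is a *model* of $\mathcal S$ if all its 2-types are admitted and all its stars are legal. This condition is expressible in $\mathsf C^2$.

We write $\mathrm{Fin}(\mathcal S)$ for the class of $\hat\Gamma$-reducts of finite models of $\mathcal S$. We call $\mathcal S$ *guarded* if every empty 2-type is admitted and not counted.

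**Lemma 2.** *From a $\mathsf C^2$ sentence $\varphi$ one can compute a local specification, over a larger signature, such that the reducts of its models are exactly the models of $\varphi$. It is guarded if $\varphi$ is.*

*Proof.* This is a variant of the usual normal form. Work from the inside out, exchanging variables where needed. Replace each subformula $\exists^{\ge k}y\,\chi(x,y)$, with $\chi$ quantifier-free, by a fresh atom $P(x)$. Do so even if $x$ does not occur in $\chi$. Add a fresh binary predicate $W$ and require:

- $W(x,y)\to\chi(x,y)$ and $\neg P(x)\wedge\chi(x,y)\to W(x,y)$;
- $x$ has exactly $k$ $W$-successors if $P(x)$ holds, and fewer than $k$ otherwise.

Such a $W$ exists exactly when $P$ has its intended meaning. Outermost universal quantifiers are left in place, so the remainder of $\varphi$ is a condition on 1-types.

Admit the 2-types that satisfy the first requirement in both directions. Count those that contain some atom $W(x,y)$. All other conditions, including the instances with $x=y$, concern single stars, and they bound the size of a star. If $\varphi$ is guarded, then every $\chi$ and every $W$ is false on an empty 2-type. ∎

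**Encoding of unrecorded objects.** The unrecorded part of a model matters only through a numerical condition on the recorded part.

**Lemma 3.** *From a $\mathsf C^2$ sentence $\varphi$ one can compute a local specification $\mathcal S$ with $\mathrm{Fin}(\mathcal S)=\mathrm{DB}(\varphi)$. If $\varphi$ is guarded, $\mathcal S$ can be chosen guarded.*

*Proof.* Add to $\varphi$ that $\hat\Gamma$-facts involve only objects in $\mathit{Rec}$, and apply Lemma 2 to obtain $\mathcal S_0$. If $\mathit{Rec}$ is finite and nonempty in a model of $\mathcal S_0$, call the substructure that it induces a *core*. Then $\mathrm{DB}(\varphi)$ consists of the $\hat\Gamma$-reducts of cores.

Let $s_1,\dots,s_k$ be all stars obtained from legal stars whose 1-type contains $\mathit{Rec}$ by deleting zero or more members of the multiset. Every star computed within a core is among them. The *census* of a core counts its elements with each star $s_i$. Having star $s_i$ within $\mathit{Rec}$ is $\mathsf C^2$-definable. By Fact 1, the set $\Lambda$ of censuses of cores is therefore effectively semilinear.

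We claim that a finite structure $J$ is a core if its 2-types are admitted, its stars are among the $s_i$, and its census lies in $\Lambda$. Take a model $I$ whose core has the same census. Identify the elements of that core with those of $J$ by a bijection preserving stars. Then replace the 2-types inside the core by those of $J$. No star of $I$ changes, so the result is a model with core $J$.

Over finite structures, these conditions are expressible in $\mathsf C^2$ with auxiliary predicates. To say that the census lies in $b+\sum_j\mathbb Np_j$, partition the domain as follows. One part contains exactly $b_i$ elements with star $s_i$, for each $i$. For each $j$ there are $\sum_i p_{j,i}$ further parts of equal size, of which $p_{j,i}$ consist of elements with star $s_i$. Auxiliary bijections witness the equal sizes. Take a disjunction over the linear sets of $\Lambda$ and apply Lemma 2.

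If $\varphi$ is guarded, the models of $\mathcal S_0$ are closed under disjoint union, so $\Lambda$ is closed under addition. We may then use all its linear sets at once and repeat each base vector $b$ like a period. We need only require that $b$ is used whenever one of its periods is. Since $b\neq0$, this can be said by giving each element in a part for such a period an auxiliary edge to an element in a part for $b$. All conditions are now guarded, because the forbidden and the counted 2-types are nonempty. ∎

## 5 Executing Decision Knowledge Bases

### 5.1 A Relaxed Consistency Test

Fix a local specification $\mathcal S$ and a finite $\hat\Gamma$-structure $D$. A *view* $\alpha$ describes a few elements of a prospective model. It consists of a possibly empty set $\operatorname{dom}\alpha\subseteq\operatorname{dom}D$ and an expansion of $D$, restricted to this set, whose 2-types are admitted. For each $a\in\operatorname{dom}\alpha$, it also contains a partial function $g_a$ from $\operatorname{dom}D\setminus\{a\}$ to counted 2-types, such that:

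- the 1-type of $a$ and the multiset of values of $g_a$ form a legal star;
- each $g_a(b)$ agrees on $\hat\Gamma$ with the type of $(a,b)$ in $D$;
- for $b\in\operatorname{dom}\alpha\setminus\{a\}$, the value $g_a(b)$ is defined iff the type of $(a,b)$ in the view is counted, and it then equals that type.

A view is *restricted* to a subset of its domain by restricting the expansion and keeping the entire function $g_a$ of each remaining element. We write $\alpha\subseteq\beta$ if $\alpha$ is a restriction of $\beta$.

Let $\mathcal H$ be a set of views with at most $c$ elements, and let $\alpha\in\mathcal H$. The linear system $L(\mathcal H,\alpha)$ has an unknown $x_\beta$ for each $\beta\in\mathcal H$ with $\beta\supseteq\alpha$. Its equations are $x_\alpha=1$ and

$$
x_\beta=\sum\{x_\gamma \mid \gamma\in\mathcal H,\ \gamma\supseteq\beta,\ \operatorname{dom}\gamma=\operatorname{dom}\beta\cup\{b\}\},
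$$

for all such $\beta$ with fewer than $c$ elements and all $b\in\operatorname{dom}D\setminus\operatorname{dom}\beta$.

```
boolean Test_c(Specification S, Structure D) {
  H := all views with at most c elements;
  repeat until H is stable {
    delete a view α from H if
      some restriction of α is not in H, or
      L(H, α) has no nonnegative rational solution, or
      L(H, α) has no integer solution;
  }
  return H is not empty;
}
```

The two solutions may differ, and the integer one may have negative entries.

**Lemma 4.** *For fixed $\mathcal S$ and $c$, the test runs in polynomial time and accepts every $D\in\mathrm{Fin}(\mathcal S)$.*

*Proof.* A view mentions boundedly many elements, so there are polynomially many views. Linear programs and systems of linear equations over $\mathbb Z$ are solvable in polynomial time (Schrijver 1986).

A model expanding $D$ induces one view on each set of at most $c$ elements. Giving these views weight 1 and all others weight 0 solves the system of each of them. None of them is ever deleted. ∎

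### 5.2 The Separation Theorem

**Theorem 1.** *From local specifications $\mathcal S$ and $\mathcal S'$ one can compute a number $c_0$ with the following property. If $\mathrm{Fin}(\mathcal S)\cap\mathrm{Fin}(\mathcal S')=\emptyset$ and $c\ge c_0$, then $\mathrm{Test}_c(\mathcal S,\cdot)$ rejects every $D\in\mathrm{Fin}(\mathcal S')$.*

*Proof.* Rename predicates so that the two signatures share only $\hat\Gamma$. In this proof, types are over the union of the signatures. Such a 2-type is *admitted* if both its reducts are, and *counted* if at least one of its reducts is. A counted type $e$ is *two-way* if $e^{-1}$ is also counted, and *one-way* otherwise.

**Constants.** Let $m\ge1$ bound the sum of the sizes of the multisets in a legal star of $\mathcal S$ and a legal star of $\mathcal S'$. Let $p$ be the number of 1-types, and put $Z=3m+1$.

A *profile* $\sigma$ consists of a 1-type, a list of at most $Zp$ 2-types, and a multiset of at most $m$ counted 2-types. Write $\sigma(e)$ for the multiplicity of $e$ in the multiset, and $t$ for the number of profiles. Let $M$ be the matrix with a row for each two-way type $e$, a column for each profile $\sigma$, and entries $\sigma(e)-\sigma(e^{-1})$.

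There is a computable integer $\Delta\ge2$ with the following property.

> **(R)** Let $s>0$, and let $u\ge0$ satisfy $Mu=0$. Suppose that $u_\sigma\ge\Delta s$ on a set $X$ of profiles and $u_\sigma\le s$ outside $X$. Then some integer vector $r$ with $Mr=0$ is positive on $X$ and zero outside $X$.

To see this, consider each set $X$ for which no such $r$ exists. Stiemke's theorem of the alternative (Schrijver 1986) gives an integer vector $w_X$ in the row space of $M$ whose restriction to $X$ is nonnegative and nonzero. Choose $\Delta$ larger than all $\|w_X\|_1$. For such an $X$, a vector $u$ as in (R) would give $0=w_X\cdot u\ge\Delta s-\|w_X\|_1s>0$.

Put

$$\ell=(m+1)\Delta^{t+1},\qquad c_0=(m+1)(Zp+t\ell+2).$$

Let $c\ge c_0$. Suppose that the test accepts $D$, with final set $\mathcal H$, and that a model $B$ of $\mathcal S'$ expands $D$. We construct a finite structure that is a model of both specifications. Its $\hat\Gamma$-reduct will contradict disjointness.

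**Combining views with $B$.** From now on, views are members of $\mathcal H$. They are closed under restriction. Moreover, a view $\beta$ extends to every set $U\supseteq\operatorname{dom}\beta$ of at most $c$ elements, since in a solution of $L(\mathcal H,\beta)$ the views with domain $U$ have total weight 1.

A view and $B$ together assign types to the elements and pairs in the domain of the view. These 2-types are admitted.

Let $N(a)$ be the set of $b$ such that $(a,b)$ has an $\mathcal S'$-counted type in $B$. A view $\beta$ *settles* $a$ if its domain contains $\{a\}\cup N(a)$. In this case we define a 2-type $G_a(b)$ for each $b\in N(a)\cup\operatorname{dom}g_a$. Its $\mathcal S'$-reduct is the type of $(a,b)$ in $B$. Its $\mathcal S$-reduct is $g_a(b)$ if that is defined, and the type of $(a,b)$ in $\beta$ otherwise. The definition of views gives:

- **(G1)** $G_a$ is defined on at most $m$ elements, and depends only on the restriction of $\beta$ to $\{a\}\cup N(a)$.
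- **(G2)** For $b\in\operatorname{dom}\beta\setminus\{a\}$, $G_a(b)$ is defined iff the type of $(a,b)$ is counted, and it then equals that type.
- **(G3)** If an element of any structure has the 1-type of $a$, and its outgoing counted types form the multiset of values of $G_a$, then its stars for both $\mathcal S$ and $\mathcal S'$ are legal.

**Choosing a view.** Start from the empty view. As long as possible, extend it by one element whose 1-type has so far occurred fewer than $Z$ times. The result $\alpha_0$ has at most $Zp$ elements.

Call a 1-type *frequent* if it occurs $Z$ times in $\alpha_0$. The elements of $\alpha_0$ with other 1-types are the *kings*. Fix an order on their set $K$. By the stopping condition and closure under restriction:

> **(K)** In every extension of $\alpha_0$, every non-king has a frequent 1-type.

A non-king $a$ settled by an extension of $\alpha_0$ has a profile. It consists of the 1-type of $a$, the types of the pairs $(a,k)$ for $k\in K$, and the multiset of the $G_a(b)$ with $b\notin K$.

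Extend $\alpha_0$ so as to settle all kings. Then repeat the following step as long as possible. Choose an unsettled non-king $a$, and extend the view by $\{a\}\cup N(a)$ so that $a$ receives a profile that fewer than $\ell$ settled elements had before.

There are at most $t\ell$ such steps. The final view $\alpha$ thus has at most $c-2(m+1)$ elements, which leaves room for every extension used below. Let $f_\sigma$ be the number of non-kings settled by $\alpha$ with profile $\sigma$. Again by the stopping condition and closure under restriction:

> **(S)** If a non-king is not settled by $\alpha$, then in every extension of $\alpha$ that settles it, its profile $\sigma$ has $f_\sigma\ge\ell$.

The $t+1$ intervals $[s,\Delta s)$ with $s=(m+1)\Delta^j$ and $0\le j\le t$ are disjoint. Choose one that contains no $f_\sigma$. Call $\sigma$ *small* if $f_\sigma<s$, and *big* if $f_\sigma\ge\Delta s$. Small profiles have $f_\sigma<\ell$, and big profiles have $f_\sigma>m$.

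The non-kings settled by $\alpha$ with a small profile are called *old*. By (S):

> **(O)** A non-king that has a small profile in some extension of $\alpha$ is old.

**Counting profiles.** Let $x$ be any solution of $L(\mathcal H,\alpha)$. Suppose that a property $Q$ is determined by a view's restriction to a set $U\supseteq\operatorname{dom}\alpha$. Write $x[Q]$ for the total weight of the extensions of $\alpha$ with domain $U$ that satisfy $Q$. By the equations, this number does not change when $U$ is enlarged within the size bound $c$. Define

$$n_\sigma(x)=\sum_{a\in\operatorname{dom}D\setminus K}x[a\text{ has profile }\sigma].$$

The elements settled by $\alpha$ contribute exactly $f_\sigma$. Hence $n_\sigma(x)=f_\sigma$ for small $\sigma$, by (S). If $x\ge0$, then also $n_\sigma(x)\ge f_\sigma$ for all $\sigma$.

For a two-way type $e$, property (G2) gives

$$
\sum_\sigma\sigma(e)\,n_\sigma(x)=\sum_{a,b}x[G_a(b)=e]=\sum_{a,b}x[(a,b)\text{ has type }e], \tag{1}
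$$

where $(a,b)$ ranges over ordered pairs of distinct non-kings. Exchanging $a$ and $b$ shows that this number is the same for $e$ and $e^{-1}$. Thus $Mn(x)=0$. If $e=e^{-1}$ and $x$ is integral, the number is even.

We now use both solutions found by the test. Apply (R) to $n(x)$ for the nonnegative solution $x$. This gives an integer vector $r$ with $Mr=0$ that is positive on the big profiles and zero on the small ones. For the integer solution $z$ and a sufficiently large integer $\lambda$, put

$$\nu=n(z)+2\lambda r.$$

This integer vector has the following properties:

- $\nu_\sigma=f_\sigma$ for small $\sigma$, and $\nu_\sigma\ge4m(m+1)+2$ for big $\sigma$;
- $\sum_\sigma\sigma(e)\nu_\sigma=\sum_\sigma\sigma(e^{-1})\nu_\sigma$ for every two-way $e$, and this number is even if $e=e^{-1}$.

**Building the model.** The new structure $J$ consists of the kings, the old elements, and $\nu_\sigma$ fresh elements for each big profile $\sigma$. It is finite. It is nonempty, because an element of $D$ is a king, is old, or witnesses the existence of a big profile.

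Kings keep their 1-types, and other elements take the 1-type of their profile. A non-king with profile $\sigma$ has $\sigma(e)$ *slots* of type $e$.

Every profile used in $J$ belongs to some element $a$ settled by $\alpha$. A slot of type $e$ therefore comes from a non-king $b$ with $G_a(b)=e$. Extending $\alpha$ to $b$ shows that $e$ is admitted, starts with the 1-type of the profile, and ends with a frequent 1-type.

We assign the 2-types of $J$ in four steps.

*Step 1: pairs containing a king.* Pairs of kings keep their types from $\alpha$. The type between a non-king and a king is read from the profile of the non-king.

Fix a king $k$, and consider a profile that makes the pair from $k$ to its bearer counted. By (G2), its settled bearers lie in $\operatorname{dom}G_k$. There are at most $m$ of them, so the profile is small. Conversely, a non-king in $\operatorname{dom}G_k$ receives such a profile once it is settled, and is therefore old by (O). Hence the counted pairs leaving $k$ in $J$ are exactly those listed by $G_k$.

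*Step 2: two-way slots.* Call a two-way type *common* if it is a slot type of some big profile, and *rare* otherwise. Since $Mr=0$, a type $e$ is common iff $e^{-1}$ is.

Suppose that an old element $a$ has $G_a(b)=e$, with $e$ rare and $b\notin K$. In an extension settling $b$, (G2) gives $G_b(a)=e^{-1}$. So $b$ has a small profile and is old. We join $a$ and $b$ by their type in $\alpha$. These edges fill every rare slot exactly once, and contain no loops or parallel edges.

By the properties of $\nu$, the slots of each common type $e$ can be paired with those of type $e^{-1}$. Together with the rare edges, this gives a multigraph of degree at most $m$. Each common type has more than $2m(m+1)$ edges. Choose the pairing to minimize first the number of loops and then the number of pairs of parallel edges.

Suppose that an edge $(a,b)$ of a common type $e$ is a loop or is parallel to another edge. The elements $a$, $b$ and their neighbors meet at most $2m(m+1)$ edges. Some edge $(a',b')$ of type $e$ avoids them all. Replace the two edges by $(a,b')$ and $(a',b)$, neither of which is a loop.

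If $a=b$ or $a'=b'$, the number of loops drops. Otherwise the new edges join two different pairs that were not adjacent, so the number of parallel pairs drops. Both contradict minimality. The graph is therefore simple, and we use its edges as 2-types.

*Step 3: one-way slots.* Every frequent 1-type has at least $Z$ non-kings in $J$. This is clear if it belongs to a big profile. Otherwise its $Z$ bearers in $\alpha_0$ are all old by (O).

Split the non-kings into groups 0, 1 and 2, each with at least $m$ elements of every frequent 1-type. An element of group $i$ fills each one-way slot with a target of the required 1-type in group $i+1\bmod3$. It avoids its partners from Step 2 and its earlier targets, which excludes at most $m-1$ candidates. No pair is chosen from both ends. The reversed types are not counted, so the targets gain no outgoing counted pairs.

*Step 4: all remaining pairs.* By (K), these pairs join elements of frequent 1-types $\pi$ and $\pi'$. We need an admitted 2-type between $\pi$ and $\pi'$ that is counted in neither direction. We find it in $\alpha_0$, where each element has at most $m$ outgoing counted pairs.

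If $\pi\ne\pi'$, their bearers form $Z^2$ pairs, of which at most $2Zm$ are counted in some direction. If $\pi=\pi'$, there are $Z(Z-1)/2$ pairs, of which at most $Zm$ are. Since $Z=3m+1$, a suitable pair exists in either case, and we copy its type.

All 2-types of $J$ are now admitted. Every element has the 1-type and the outgoing counted types of some element settled by $\alpha$. By (G3), $J$ is a model of both specifications. ∎

With Lemmas 2 and 4, this gives a statement that does not mention decisions.

**Corollary 1.** *Let two classes of finite structures be defined by sentences $\exists\bar P\,\varphi$ and $\exists\bar Q\,\psi$, where $\bar P,\bar Q$ are tuples of predicates and $\varphi,\psi\in\mathsf C^2$. If the classes are disjoint, then some polynomial-time decidable class contains the first and is disjoint from the second. In particular, a class is in P if both it and its complement have such definitions.*

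For guarded specifications, neither the deletion loop nor the integer equations are needed.

**Theorem 2.** *Let $\mathcal S$ and $\mathcal S'$ be guarded, with $\mathrm{Fin}(\mathcal S)\cap\mathrm{Fin}(\mathcal S')=\emptyset$. Let $m$ be as above and $c\ge m+2$, and let $\mathcal H$ contain all views of $D$ for $\mathcal S$ with at most $c$ elements. Then $L(\mathcal H,\emptyset)$ has a nonnegative rational solution for every $D\in\mathrm{Fin}(\mathcal S)$, and for no $D\in\mathrm{Fin}(\mathcal S')$.*

*Proof.* The first claim follows as in Lemma 4. For the second, suppose that $x$ is such a solution and that a model $B$ of $\mathcal S'$ expands $D$. The views of positive weight are closed under restriction and can be extended up to size $c$.

Define profiles as before, with $K=\emptyset$ and $\alpha$ empty. Equation (1) still holds. Let $\nu=\lambda n(x)$, where $\lambda$ is a large even multiple of all denominators. Call $\sigma$ big if $\nu_\sigma>0$, and create $\nu_\sigma$ fresh elements for it. There are no old elements.

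Step 2 applies, with no rare slots. For Step 3, a slot type is the type of a pair $(a,b)$ in a view of positive weight. Restrict that view to $b$, and extend it to a view of positive weight that settles $b$. This shows that the 1-type of $b$ belongs to a big profile, so there are enough targets. In Step 4, use empty 2-types. We again obtain a finite model of both specifications, a contradiction. ∎

### 5.3 Execution

We can now prove the main result.

**Theorem 3.** *Every fixed determinate $\mathsf C^2(\mathfrak D)$ DKB can be executed in time polynomial in the size of the case. Determinacy of such DKBs is decidable, and the execution algorithm can be computed from the DKB. For a determinate $\mathsf{ALCHIQ}(\mathfrak D)$ DKB, it suffices to solve one linear program of polynomial size per outcome, and execution is definable in FPC.*

*Proof.* Lemmas 1 and 3 give a local specification $\mathcal S_v$ for each outcome $v$. The DKB is determinate iff the classes $\mathrm{Fin}(\mathcal S_v)$ are pairwise disjoint. After renaming auxiliary predicates apart, each disjointness condition is an instance of finite unsatisfiability in $\mathsf C^2$, which is decidable (Pratt-Hartmann 2005).

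Assume determinacy, and choose $c$ large enough for Theorem 1 to apply to every ordered pair of distinct outcomes.

```
Outcome Execute(Case (D, o)) {
  compute the structure D̂ of Lemma 1;
  for each outcome v
    if Test_c(S_v, D̂) return v;
  return a fixed outcome;
}
```

If the case has a completion with outcome $v$, then $\hat D\in\mathrm{Fin}(\mathcal S_v)$. The test accepts $v$ by Lemma 4, and rejects every other outcome by Theorem 1. If there is no completion, every answer is correct. The running time is polynomial by Lemma 4.

For $\mathsf{ALCHIQ}(\mathfrak D)$, the specifications are guarded, so Theorem 2 replaces the test. The unknowns and equations of its system are indexed by tuples of objects and types of bounded length, so the system is first-order interpretable in $\hat D$. Feasibility of linear programs is definable in FPC (Anderson et al. 2015). ∎

The test is also sound without determinacy. It never rejects a possible outcome, so if only one outcome survives, that outcome is entailed.

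The theorem extends to the role axioms of OWL 2. Recall that a role is *simple* if no role composition is declared, directly or indirectly, to be contained in it.

**Corollary 2.** *Every fixed determinate $\mathsf{SROIQ}(\mathfrak D)$ DKB whose recorded roles are simple, and whose data properties are features as in Section 3.1, can be executed in polynomial time.*

*Proof.* Name the template by a fresh concept, and eliminate complex role inclusions as in Kazakov (2008). The result lies in $\mathsf C^2(\mathfrak D)$. Every model of the original TBox expands to a model of the new one. Every model of the new one becomes a model of the original by reinterpreting non-simple roles only. The possible outcomes of each case are therefore unchanged. ∎

The recorded copies used for open-world ABoxes in Section 4.1 are always simple.

For comparison, we spell out the classical argument for logics without counting (cf. Seylan et al. 2009; Nash et al. 2010).

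**Proposition 1.** *A determinate DKB in two-variable logic with equality and value atoms, but without counting quantifiers, can be executed by first-order queries on $\hat D$.*

*Proof.* Take outcomes $v\ne w$, and rename apart the predicates of $\varphi_v$ and $\varphi_w$ outside $\hat\Gamma\cup\{\mathit{Rec}\}$. Relativize each sentence to its own fresh superset of $\mathit{Rec}$. Add to each that $\mathit{Rec}$ is nonempty and contains all objects occurring in $\hat\Gamma$-facts.

The conjunction has no finite model. By the finite model property (Grädel et al. 1997), it has no model at all. Craig's theorem gives a separating sentence over $\hat\Gamma\cup\{\mathit{Rec}\}$.

Witnessing models can be taken countable. Hence this sentence distinguishes $v$ from $w$ when evaluated on $\hat D$ with countably infinitely many isolated elements added. These elements are interchangeable, so the evaluation can be expressed by a first-order sentence on $\hat D$. ∎

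### 5.4 Limits

The last theorem shows that determinate decisions can encode both approximate linear programming and modular linear algebra. It also shows the role of the two-variable restriction.

**Theorem 4.**

1. *There is a determinate $\mathsf{ALCHIQ}(\mathfrak D)$ DKB whose execution is neither in AC$^0$ nor definable in fixed-point logic without counting. Finding the sign of the value of an $n\times n$ zero-sum game with entries in $\{-1,0,1\}$, given that the value has magnitude at least $1/n$, reduces to its execution in logarithmic space.*
2. *There is a determinate $\mathsf{ALCHOIQ}(\mathfrak D)$ DKB with one nominal whose execution is not definable in FPC.*
3. *For any disjoint NP languages $L_0,L_1$, there is a determinate DKB with a three-variable TBox such that separating $L_0$ from $L_1$ reduces to its execution in polynomial time.*

*Proof.* In all three DKBs the template is trivial. Every object has an unrecorded feature with one of two values, which a single table copies to the output. Write $\mathit{Yes}$ and $\mathit{No}$ for the corresponding concepts.

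For the first two parts, record roles $\mathit{row}$ and $\mathit{col}$. Require that $\mathit{Yes}$ propagates in both directions along both roles. Likewise, an unrecorded concept $X$ propagates in both directions along $\mathit{col}$, and an unrecorded concept $Y$ along $\mathit{row}$. Add unrecorded roles $f\sqsubseteq\mathit{row}$ and $g\sqsubseteq\mathit{col}$, both functional and inverse functional.

To prove determinacy, suppose that $o$ is $\mathit{Yes}$ in a completion $I$ and $\mathit{No}$ in a completion $J$. Consider the finite set

$$W=\operatorname{dom}D\cap\mathit{Yes}^I\cap X^I\cap\mathit{No}^J\cap Y^J.$$

An $f^I$-edge within $X^I$ has both ends in $W$ or neither. The same holds for a $g^J$-edge within $Y^J$.

*Part 1.* Record concepts $\mathit{Pos}$ and $\mathit{Neg}$, and add

$$
\begin{aligned}
\mathit{Yes}&\sqsubseteq\exists\mathit{row}.X, &
\mathit{Yes}\sqcap X\sqcap\mathit{Neg}&\sqsubseteq\exists f.(X\sqcap\mathit{Pos}),\\
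\mathit{No}&\sqsubseteq\exists\mathit{col}.(Y\sqcap\mathit{Neg}\sqcap\neg\exists g^-.\top), &
\mathit{No}\sqcap Y\sqcap\mathit{Pos}&\sqsubseteq\exists g.(Y\sqcap\mathit{Neg}).
\end{aligned}
$$

Starting from $o$, the two axioms on the left give an element of $W\cap\mathit{Neg}$ with no $g^J$-predecessor. Thus $g^J$ shows that $|W\cap\mathit{Pos}|<|W\cap\mathit{Neg}|$. But $f^I$ injects $W\cap\mathit{Neg}$ into $W\cap\mathit{Pos}$, a contradiction.

Given a game matrix $A$, repeat each row and column $N=n^2+n$ times. Take the cells as objects, with $\mathit{Pos}$ and $\mathit{Neg}$ marking the entries $1$ and $-1$. The two roles relate cells in the same row and in the same column, and $o$ is any cell.

Suppose that a probability vector $q$ has $Aq\ge1/n$ in every coordinate. Let $X$ consist of $\lfloor Nq_j\rfloor$ copies of each column $j$. Every row has sum at least $N/n-n=1$ on $X$, which yields a completion with $\mathit{Yes}$ everywhere.

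If instead $q^{\mathsf T}A\le-1/n$, let $Y$ consist of $\lfloor Nq_i\rfloor$ copies of each row $i$. Every column has sum at most $-1$ on $Y$, which yields a completion with $\mathit{No}$ everywhere. By the minimax theorem, this proves the reduction.

When both roles relate all objects, the outcome is $\mathit{Yes}$ iff $|\mathit{Neg}|\le|\mathit{Pos}|$. This comparison is neither in AC$^0$ nor definable in fixed-point logic without counting (Furst et al. 1984; Libkin 2004).

*Part 2.* Use a recorded concept $\mathit{Rhs}$, a nominal $S$, an unrecorded concept $P$ and an unrecorded role $u$. The axioms $\top\sqsubseteq\exists u.S$ and $\mathit{Yes}\equiv\exists u.(S\sqcap\mathit{Yes})$ make $\mathit{Yes}$ hold everywhere or nowhere. With $Y'$ abbreviating $Y\sqcap\neg S$, add

$$
\begin{aligned}
\mathit{Yes}\sqcap\mathit{Rhs}&\sqsubseteq X, & \mathit{No}\sqcap S&\sqsubseteq Y\sqcap\mathit{Rhs},\\
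\mathit{Yes}\sqcap X\sqcap P&\sqsubseteq\exists f.(X\sqcap\neg P), & \mathit{No}\sqcap Y'\sqcap P&\sqsubseteq\exists g.(Y'\sqcap\neg P),\\
\mathit{Yes}\sqcap X\sqcap\neg P&\sqsubseteq\exists f^-.(X\sqcap P), & \mathit{No}\sqcap Y'\sqcap\neg P&\sqsubseteq\exists g^-.(Y'\sqcap P).
\end{aligned}
$$

Now $f^I$ divides $W$ into pairs. The instance of $S$ in $J$ lies in $W$, and $g^J$ divides the rest of $W$ into pairs. So $|W|$ is both even and odd, which proves determinacy.

Given a system $Ax=b$ over $\mathbb F_2$, take as objects the nonzero entries of $(A\mid b)$ and an isolated object $o$. Interpret the roles as before, and let $\mathit{Rhs}$ mark the last column.

If $x$ is a solution, let $X$ consist of the last column and the columns with $x_j=1$. Each row meets $X$ evenly, which gives a $\mathit{Yes}$ completion.

Otherwise some $y$ has $y^{\mathsf T}A=0$ and $y^{\mathsf T}b=1$. Let $Y$ consist of the rows with $y_i=1$. The last column meets $Y$ oddly and all others evenly, which gives a $\mathit{No}$ completion.

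The translation is a first-order interpretation, and solvability over $\mathbb F_2$ is not definable in FPC (Atserias et al. 2009).

*Part 3.* We adapt the familiar link between implicit definitions and computation (Gurevich 1984; Kolaitis 1990). Record a set of cells with two total preorders, and require every class of one to meet every class of the other in exactly one cell. The cells then form a finite grid. Recorded concepts spell a word in its first row.

Three variables suffice to state these conditions and to define neighboring cells. Require all objects to have the same output $i$. Using unrecorded concepts as tiles, require the grid to be an accepting computation table, on that word, of a fixed nondeterministic polynomial-time machine for $L_i$.

Completions with different outcomes would put the word in $L_0\cap L_1$, so the DKB is determinate. A word of $L_i$, placed on a grid of sufficient polynomial size, has a completion with outcome $i$. ∎

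Taking $L_0$ and $L_1$ to be complements shows that polynomial-time execution of all determinate three-variable DKBs would imply P = NP ∩ coNP.

## 6 Related Work

The logical analysis of DMN tables was developed by Calvanese et al. (2016), and extended to graphs and ontologies by Calvanese et al. (2018). Later proposals add constraints (Aerts et al. 2020) or an epistemic reading of incomplete inputs (Marković et al. 2023). Our question about the cost of executing a determinate decision is complementary to these.

Recorded predicates are the DBoxes of Seylan et al. (2009). Rewriting determined queries by interpolation is studied there and by Nash et al. (2010), Franconi et al. (2013) and ten Cate et al. (2013). That method needs determinacy over arbitrary structures, or a reason why finite determinacy implies it. Theorem 3 needs neither.

Without determinacy, consistency has NP-complete data complexity for $\mathsf C^2$ (Pratt-Hartmann 2009) and for $\mathsf{ALCHOIQ}$ with closed predicates (Lukumbuzya et al. 2024). For full first-order logic, implicit definability over finite structures is tied to nondeterministic complexity classes (Gurevich 1984; Kolaitis 1990).

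Kuijer et al. (2025) ask when two $\mathsf C^2$ formulas have a two-variable separator without counting, and show that this is undecidable. Our separators are algorithms over finite structures, and they always exist. Corollary 1 is closer in spirit to feasible interpolation in proof complexity (Krajíček 1997), although it does not take a proof of disjointness as input.

Several ingredients of the proofs are borrowed. Kings and the three cyclic groups are standard in two-variable logic (Grädel et al. 1997). Stars and their balance equations come from Pratt-Hartmann (2005), and the realization of prescribed degrees is central to Kopczyński and Tan (2015).

The system $L$ follows Sherali and Adams (1990). Rational and integer relaxations were combined for promise constraint satisfaction by Brakensiek et al. (2020), and related deletion loops appear in Ó Conghaile (2022) and Ciardo and Živný (2023). Our contribution is the proof that such a test separates *every* pair of disjoint projective $\mathsf C^2$ classes. Its main steps are to saturate a view against a model of the other specification, and to use the two relaxed solutions to build a new common model.

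## 7 Conclusions

We have shown that, for DKBs in two-variable logic with counting and unary datatype conditions, determinacy implies execution in polynomial time in the data. A decidable check at design time thus guarantees tractability at run time, with no need for a lightweight ontology language. The result rests on a separation theorem for $\mathsf C^2$ over finite structures.

The degree of the polynomial depends on the DKB, and our bound on it is far too large for direct implementation. Since the test is sound at every level, one could in practice raise $c$ until at most one outcome survives. We have not evaluated this strategy, and we have not proved that execution can be P-hard. The algorithm also does not detect all inconsistent data, which is an NP-hard task. Finally, the proof relies on value conditions that concern one object at a time, and leaves open the case of decisions that compare values of different objects.
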